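\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{mydef}{Definition}
\newtheorem{prb}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf
Identifying Single-Input Linear Systems with Asymmetric Inputs\\
from the Centers of Their Reachable Sets
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Shafa, Dong, and Ornik: a generic discrete-time, single-input linear system, started at the origin, is determined by its reachable sets when the input interval is known and not symmetric around zero. There are two contributions. The first is the proof, which observes that the centers of the reachable sets form a trajectory and that this one trajectory determines the system. It needs no Minkowski differences or diagonalization, and its only hypothesis on the dynamics is controllability, which is also necessary. The second concerns symmetric intervals. For a controllable system with an invertible state matrix, we list all systems with the same reachable sets. It follows that the same authors' conjecture on uniqueness up to sign, read with independent signs for the two system matrices, is true exactly when the dimension is a power of two.
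\end{abstract}

\section{Introduction}

This paper aims to explain, as directly as possible, why the reachable sets of a linear system determine its dynamics. The question was posed by Shafa, Dong, and Ornik \cite{shafa}, with a view to situations such as the observation of a swarm, where the region occupied by the agents is visible but no single agent can be followed. Their main result \cite[Theorem 2]{shafa} concerns two single-input systems $(A,b)$ and $(A',b')$ that start at the origin and share an input interval not symmetric around zero. It assumes that $A$ and $A'$ are invertible, that each has distinct eigenvalues, and that no left eigenvector of $A$ is orthogonal to $b$. It concludes that the systems are equal if their reachable sets are. We prove this from the last of the three assumptions alone. The idea is that one trajectory is visible after all, namely the one traced by the centers of the sets.

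The closest earlier work is \cite{shafa} itself, and we know of no later proof. The argument there first extracts the vectors $A^kb$ from Minkowski differences of consecutive reachable sets. After a change of coordinates, it solves a Vandermonde system to show that $A$ and $A'$ commute, and then diagonalizes them simultaneously. A shorter route is implicit in \cite[Section IV]{shafa}, which takes midpoints of the Minkowski differences and inverts the controllability matrix. Combined with the Popov--Belevitch--Hautus (PBH) test \cite{hautus}, that procedure also yields uniqueness. This route still relies on the cancellation law for Minkowski sums of compact convex sets and on the equivalence of the eigenvector and rank tests. Our proof uses neither. Convexity is replaced by one reflection, no power or inverse of a matrix appears, and the only theorem invoked is that an operator on a nonzero finite-dimensional complex space has an eigenvector.

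The ingredients are classical, and we claim only their use here. That the center of a zonotope evolves under the system dynamics is standard in reachability analysis \cite{girard}. Zonotopes are also used to fit models whose reachable sets contain given measurements \cite{lutzow}. The invariant subspace that finishes our proof is the one in the textbook proof of the PBH test. Invariant subspaces likewise govern identification from a single trajectory, for autonomous systems \cite{stanhope} and for systems with sufficiently exciting inputs \cite{ulusarslan}. The sign ambiguity for symmetric intervals resembles that of real phase retrieval \cite{balan}, which has been studied for the vectors $A^kb$ in \cite{aldroubi,rajaei}. As in that literature, we sort these vectors by sign, but we use none of its results.

The paper is organized as follows. Section II sets up the problem. Section III proves the main theorem and then, independently, treats symmetric intervals for controllable systems with invertible $A$. Section IV turns the main proof into a formula for the dynamics, and Section V works through two examples.

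\subsection{Notation}

We write $\mathbb{N}$ and $\mathbb{Z}_{\geq 0}$ for the positive and non-negative integers, and $e_1,\ldots,e_n$ for the standard basis of $\mathbb{R}^n$. The transpose $M^T$ involves no complex conjugation. A left eigenvector of $A$ is a nonzero $\eta\in\mathbb{C}^n$ with $A^T\eta=\lambda\eta$ for some $\lambda\in\mathbb{C}$. Different occurrences of $\pm$ are independent.

\section{Problem Statement}

The object of study is the system
\begin{equation}\label{system}
    x[i+1]=Ax[i]+bu[i],\quad x[0]=0,
\end{equation}
with unknown $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$. An input is \emph{admissible} if its values lie in a known interval $\mathcal{U}=[c,d]$, where $c<d$. All systems that we compare have the same $n$ and the same $\mathcal{U}$.

\begin{mydef}
The \emph{reachable set} $\mathcal{R}(i,0)$ consists of the states $x[i]$ of \eqref{system} produced by admissible inputs. Two pairs $(A,b)$ and $(A',b')$ are \emph{indistinguishable} if their reachable sets agree at every time $i\in\mathbb{N}$.
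\end{mydef}

We consider the two problems raised in \cite{shafa}.

\begin{prb}\label{prbUnique}
Decide whether any other pair is indistinguishable from $(A,b)$.
\end{prb}

\begin{prb}\label{prbSolve}
Compute, from the reachable sets, a pair that generates them.
\end{prb}

\section{Uniqueness of the System Model}

We start with the obstruction to uniqueness. Suppose that a left eigenvector $\eta$ of $A$, with eigenvalue $\lambda$, satisfies $\eta^Tb=0$. Along every trajectory $\eta^Tx[i+1]=\lambda\eta^Tx[i]$, so $\eta^Tx[i]=0$ for all $i$. Let $w\neq0$ be the real or the imaginary part of $\eta$. Then $w^Tx[i]=0$ as well, so $(A+ww^T,b)$ has the same trajectories as $(A,b)$. Uniqueness therefore requires that
\begin{equation}\label{condition}
    \eta^Tb\neq0\ \text{ for every left eigenvector $\eta$ of $A$.}
\end{equation}
For an asymmetric interval, nothing more is required.

\begin{thm}\label{thmMain}
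Let $\mathcal{U}=[c,d]$ with $c\neq-d$, and let $(A,b)$ satisfy \eqref{condition}. If $(A',b')$ is indistinguishable from $(A,b)$, then $(A',b')=(A,b)$.
\end{thm}

\begin{proof}
Let $z$ be the trajectory of $(A,b)$ under the constant input $\mu=(c+d)/2\neq0$. If an admissible input $u$ produces $x$, then the admissible input $2\mu-u$ produces $2z-x$. The bounded set $\mathcal{R}(i,0)$ is thus symmetric about $z[i]$, so each coordinate of $z[i]$ is the midpoint of that coordinate's range on $\mathcal{R}(i,0)$. The same reasoning applies to $(A',b')$, so both systems have the same $z$:
\begin{equation}\label{centers}
    z[i+1]=Az[i]+\mu b=A'z[i]+\mu b'\quad\forall\,i\in\mathbb{Z}_{\geq0}.
\end{equation}
Taking $i=0$ gives $b=b'=z[1]/\mu$. Hence $(A-A')z[i]=0$ for all $i$, that is, the transposed rows of $A-A'$ lie in
$$\mathcal{W}=\{\eta\in\mathbb{C}^n~|~\eta^Tz[i]=0\text{ for all }i\}.$$
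Every $\eta\in\mathcal{W}$ satisfies $\eta^Tb=\eta^Tz[1]/\mu=0$, and then $\eta^TAz[i]=0$ for all $i$ by \eqref{centers}. So $A^T$ maps $\mathcal{W}$ into itself. If $\mathcal{W}$ were nonzero, it would contain an eigenvector of $A^T$, contrary to \eqref{condition}. Therefore $\mathcal{W}=\{0\}$ and $A=A'$.
\end{proof}

Theorem \ref{thmMain} contains \cite[Theorem 2]{shafa}, and it allows both matrices to be singular or to have repeated eigenvalues. With the paragraph before it, it settles Problem \ref{prbUnique} for asymmetric intervals. The rest of the paper is supplementary.

From now on we write $v_k=A^kb$. Unrolling \eqref{system} gives
\begin{equation}\label{unrolled}
    \mathcal{R}(i,0)=\{u_0v_0+\cdots+u_{i-1}v_{i-1}~|~u_k\in\mathcal{U}\}.
\end{equation}
The pair $(A,b)$ is \emph{controllable} if $v_0,\ldots,v_{n-1}$ is a basis of $\mathbb{R}^n$. The PBH test \cite{hautus} states that this is equivalent to \eqref{condition}.

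We turn to the symmetric interval $\mathcal{U}=[-d,d]$. Here every center is zero, and we measure the widths of the sets instead.

\begin{lem}\label{lemSigns}
Let $\mathcal{U}=[-d,d]$ and $N\in\mathbb{N}$. The reachable sets of $(A,b)$ and $(A',b')$ agree at times $1,\ldots,N$ if and only if $b'=\pm b$ and $A'v_k=\pm v_{k+1}$ for $0\leq k\leq N-2$.
\end{lem}

\begin{proof}
Put $v_k'=(A')^kb'$. By induction, the stated conditions are equivalent to $v_k'=\pm v_k$ for all $k<N$. If this holds, the sets agree by \eqref{unrolled}. Conversely, for $y\in\mathbb{R}^n$ the maximum of $y^Tx$ over $\mathcal{R}(i,0)$ is $d\sum_{k<i}|y^Tv_k|$. If the sets agree, subtracting consecutive maxima gives $|y^Tv_k|=|y^Tv_k'|$ for $k<N$. Thus every $y$ is orthogonal to $v_k-v_k'$ or to $v_k+v_k'$. Since $\mathbb{R}^n$ is not a union of two proper subspaces, one of these two vectors is zero.
\end{proof}

In particular, the pairs $(\pm A,\pm b)$ are always indistinguishable, which leads to the following definition.

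\begin{mydef}\label{defSigns}
The pair $(A,b)$ is \emph{unique up to signs} if every pair indistinguishable from it is one of $(\pm A,\pm b)$.
\end{mydef}

The definition of $\pm$-uniqueness in \cite{shafa} admits only $(A,b)$ and $(-A,-b)$. Taken literally, it fails whenever $A$ and $b$ are nonzero, because of $(A,-b)$. The proof of \cite[Theorem 3]{shafa} arrives at $b=\pm b'$ and $A=\pm A'$ without relating the two signs, so we read that theorem and \cite[Conjecture 1]{shafa} in the sense of Definition \ref{defSigns}.

Any further ambiguity is measured by one integer. Write
$$\det(sI-A)=s^n-\sum_{j\in\mathcal{J}}a_js^j,$$
where $\mathcal{J}\subseteq\{0,\ldots,n-1\}$ and every $a_j\neq0$. Let $g$ be the greatest common divisor of $n$ and the elements of $\mathcal{J}$.

\begin{thm}\label{thmSymmetric}
Let $\mathcal{U}=[-d,d]$, let $(A,b)$ be controllable, and let $A$ be invertible. Exactly $2^{g+1}$ pairs are indistinguishable from $(A,b)$, itself included. They are the pairs $(AS,\pm b)$, where $Sv_k=\sigma_kv_k$ for $0\leq k<n$ and $\sigma_k\in\{-1,1\}$ depends only on $k$ modulo $g$. Any pair that shares the reachable sets of $(A,b)$ at times $1,\ldots,2n$ is among them.
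\end{thm}

\begin{proof}
The Cayley--Hamilton theorem gives
\begin{equation}\label{recurrence}
    v_{k+n}=\sum_{j\in\mathcal{J}}a_jv_{k+j}\quad\forall\,k\in\mathbb{Z}_{\geq0}.
\end{equation}
Because $A$ is invertible, $0\in\mathcal{J}$, and $v_k,\ldots,v_{k+n-1}$ is a basis for every $k$.

Let $(A',b')$ share the first $2n$ sets, and put $S=A^{-1}A'$. By Lemma \ref{lemSigns}, $b'=\pm b$ and $Sv_k=\sigma_kv_k$ with $\sigma_k=\pm1$ for $0\leq k\leq2n-2$. For $0\leq k\leq n-2$, applying $S-\sigma_{k+n}I$ to \eqref{recurrence} gives
$$0=\sum_{j\in\mathcal{J}}a_j(\sigma_{k+j}-\sigma_{k+n})v_{k+j}.$$
Each coefficient vanishes. As $0\in\mathcal{J}$, we obtain
$$\sigma_k=\sigma_{k+n}=\sigma_{k+j}\quad(0\leq k\leq n-2,\ j\in\mathcal{J}).$$
The first equality lets us read indices modulo $n$. For fixed $j\in\mathcal{J}$, we then have $\sigma_k\sigma_{k+j}=1$ at every residue $k$ except possibly $n-1$. The product of $\sigma_k\sigma_{k+j}$ over all residues is $(\sigma_0\cdots\sigma_{n-1})^2=1$, so $n-1$ is no exception. Thus $\sigma$ is invariant under shifts by $n$ and by each $j\in\mathcal{J}$, hence under the shift by $g$.

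Conversely, take any $g$-periodic sequence of signs $\sigma_k$, and define $S$ by $Sv_k=\sigma_kv_k$ for $k<n$. All indices in \eqref{recurrence} are congruent modulo $g$, so by induction $Sv_k=\sigma_kv_k$ for every $k$. Then $ASv_k=\pm v_{k+1}$, and Lemma \ref{lemSigns} shows that $(AS,\pm b)$ is indistinguishable from $(A,b)$. These $2\cdot2^g$ pairs are distinct since $A$ is invertible and $b\neq0$.
\end{proof}

Under the hypotheses of Theorem \ref{thmSymmetric}, uniqueness up to signs is therefore equivalent to $g=1$. A nonzero trace suffices, since then $g$ divides both $n-1$ and $n$. So in every dimension, uniqueness up to signs holds on the open dense set where the polynomial $\operatorname{tr}(A)\det(A)\det[v_0~\cdots~v_{n-1}]$ is nonzero. Conjecture 1 of \cite{shafa} proposes a different sufficient condition, which we can now test.

\begin{cor}\label{corConjecture}
Let $\mathcal{U}=[-d,d]$. Consider the pairs $(A,b)$ of dimension $n$ such that \eqref{condition} holds, $A$ is invertible, and $A^2$ has $n$ distinct eigenvalues. If $n$ is a power of two, each of them is unique up to signs. For every other $n$, there are two such pairs that are indistinguishable and have $A'\notin\{A,-A\}$.
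\end{cor}

\begin{proof}
If $g$ were even, the characteristic polynomial would be even. Then $A$ would have nonzero eigenvalues $\lambda$ and $-\lambda$, and $A^2$ would have a repeated eigenvalue. So $g$ is an odd divisor of $n$, and $g=1$ when $n$ is a power of two.

Otherwise, write $n=mr$ with $m\geq3$ odd. Let $b=e_1$, and let $A$ be the companion matrix of $\prod_{l=1}^r(s^m-l)$, with $Ae_k=e_{k+1}$ for $k<n$. This pair is controllable. Its eigenvalues are distinct and satisfy $\lambda^m>0$, so none is zero and no two are opposite. The hypotheses thus hold, and $m$ divides $g$.

Set $\sigma_k=-1$ when $m$ divides $k$, and $\sigma_k=1$ otherwise. The last paragraph of the preceding proof provides $S=S^{-1}$ with $Sv_k=\sigma_kv_k$ for all $k$. The pair $(A',b')=(SAS,Sb)$ is similar to $(A,b)$, so it also satisfies the hypotheses. Since $b'=-b$ and $A'v_k=\sigma_k\sigma_{k+1}v_{k+1}$, the two pairs are indistinguishable by Lemma \ref{lemSigns}. Finally, $A'v_0=-Av_0\neq0$ and $A'v_1=Av_1\neq0$, so $A'\notin\{A,-A\}$.
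\end{proof}

The case $n=2$ recovers \cite[Theorem 3]{shafa} in the sense of Definition \ref{defSigns}.

\section{Solving for the Dynamics from the Centers}

We return to asymmetric intervals and address Problem \ref{prbSolve}. As in the proof of Theorem \ref{thmMain}, the center $z[i]$ has coordinates
$$z_l[i]=\frac12\Big(\min_{x\in\mathcal{R}(i,0)}x_l+\max_{x\in\mathcal{R}(i,0)}x_l\Big).$$
It is thus enough to know the smallest axis-parallel box around each set.

\begin{thm}\label{thmSolve}
Let $\mu=(c+d)/2\neq0$ and let $(A,b)$ be controllable. Define
\begin{align*}
Z&=\begin{bmatrix}z[1]&\cdots&z[n]\end{bmatrix},\\
Y&=\begin{bmatrix}z[2]-z[1]&\cdots&z[n+1]-z[1]\end{bmatrix}.
\end{align*}
Then $Z$ is invertible, $b=z[1]/\mu$, and $A=YZ^{-1}$.
\end{thm}

\begin{proof}
Since $z[0]=0$ and $z[k+1]-z[k]=\mu v_k$, the column space of $Z$ contains the basis $v_0,\ldots,v_{n-1}$. Equation \eqref{centers} gives $z[1]=\mu b$ and $AZ=Y$.
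\end{proof}

The procedure in \cite[Section IV]{shafa} also uses the first $n+1$ sets, and no shorter initial segment suffices. Indeed, if $w\neq0$ is orthogonal to $v_0,\ldots,v_{n-2}$, then $(A+ww^T,b)$ has the same vectors $v_0,\ldots,v_{n-1}$ as $(A,b)$, and hence the same first $n$ sets.

\section{Numerical Examples}

We first apply Theorem \ref{thmSolve} to a circuit model from \cite{shafa}, and then show how uniqueness up to signs fails in dimension three.

\subsection{Band-Pass Filter Circuit}

The model has $\mathcal{U}=[0,1]$, $b=e_4$, and
$$A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\-3&-2&-3&-6\end{bmatrix}.$$
The centers of its exact reachable sets are
$$\begin{bmatrix}z[1]&\cdots&z[5]\end{bmatrix}=\frac12\left[\begin{smallmatrix}0&0&0&1&-5\\0&0&1&-5&28\\0&1&-5&28&-154\\1&-5&28&-154&848\end{smallmatrix}\right].$$
From these data, $b=2z[1]=e_4$. The first three rows of $AZ=Y$ give the first three rows of $A$ by inspection. The last row $(r_1,\ldots,r_4)$ satisfies
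\begin{gather*}
r_4=-6,\quad r_3-5r_4=27,\quad r_2-5r_3+28r_4=-155,\\
r_1-5r_2+28r_3-154r_4=847,
\end{gather*}
and so equals $(-3,-2,-3,-6)$.

\subsection{An Ambiguous System with a Symmetric Input Set}

Let $\mathcal{U}=[-1,1]$, $b=b'=e_1$, and
$$A=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\quad A'=\begin{bmatrix}0&0&-1\\1&0&0\\0&1&0\end{bmatrix}.$$
Both pairs are controllable, with characteristic polynomials $s^3-1$ and $s^3+1$. The eigenvalues of $A^2$, and also of $(A')^2$, are the three cube roots of unity. Each pair therefore meets the hypotheses of \cite[Conjecture 1]{shafa}. Up to sign, both $A^kb$ and $(A')^kb'$ run cyclically through $e_1,e_2,e_3$. By \eqref{unrolled}, the two systems reach the same box at every time, although $A'\notin\{A,-A\}$. Here $g=3$, and sixteen pairs generate these boxes.

\section{Conclusion}

This paper reduces identification from reachable sets to identification from one trajectory. For a single-input linear system started at the origin with a known asymmetric input interval, the centers of the sets form a step response, which determines the system exactly when the system is controllable. For a symmetric interval, a controllable system with invertible $A$ is one of exactly $2^{g+1}$ systems with the same sets, where $g$ is read from the characteristic polynomial. We have not treated singular $A$ with a symmetric interval. The questions in \cite{shafa} about multiple inputs, nonzero initial states, and non-consecutive observations also lie outside this paper.

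\end{document}
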